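# When Pattern Maximum Likelihood Finds the Support Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when the support size of the exact, unconstrained pattern maximum likelihood (PML) distribution consistently estimates the support size $k$ of a source with $J$ distinct probability values. Among sample sizes $n=O(k)$, it does so exactly when $n\gg k^{1-1/(2J)}$, which every pattern-based estimator requires, and $n$ is not of order $k^{1-1/(2J+1)}$. For a uniform source, PML thus succeeds from the birthday threshold $\sqrt k$ onward, except near $k^{2/3}$. When $n$ is proportional to $k$, its error is at most $k^{1/2+o(1)}$.**

## I. Introduction

Estimating the number of distinct elements in a population is a basic task in ecology, genomics, and databases. It is hardest when the sample is too small to reveal every element.

*Pattern maximum likelihood (PML)* [2] offers an answer with no tuning parameter. It replaces the sample by its pattern, for example *banana* by 123232, and finds the distribution under which that pattern is most likely. The number of atoms of this distribution estimates the support size.

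Acharya, Orlitsky, and Pan [1] highlighted this application. In their experiment, 1000 samples from a uniform distribution over 500 symbols missed 77 symbols, yet a numerical approximation of PML nearly recovered the distribution. They also bounded the PML support size when exactly one symbol appears once, extending a bound of [2] for patterns where none does. A typical sample in their experiment has about 135 such symbols, so neither bound explains it.

Later work computed further short patterns [3], determined when a uniform distribution is a local maximum [4], and proved $\ell_1$ consistency [5]. PML was also shown to be sample-optimal for several properties [6], [7], [8]. For support size, these guarantees use a known lower bound on the nonzero probabilities, typically imposed as a constraint on the maximization. They need order $k/\log k$ samples, which is optimal over all sources obeying the bound [9].

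Without the constraint, a vanishing amount of probability may be split among arbitrarily many atoms. This is nearly invisible to the likelihood and to the $\ell_1$ distance, but it ruins the count. The same effect is known as the boundary problem for Poisson mixtures [10], [11].

We determine when the unconstrained estimate is consistent, for sources with finitely many probability levels and all sample sizes $n=O(k)$. This includes the regime of the experiment in [1]. To our knowledge, no consistency result for the estimate was known in that regime. We do not treat sources with unboundedly many levels, or the range $n/k\to\infty$.

The proofs use a matching inequality of the type in [12] to show that PML nearly satisfies Lindsay's optimality conditions for mixtures [13]. A tiny atom then forces a degeneracy in these conditions, which we show is unlikely. Generic nondegeneracy for Gaussian mixtures was studied in [14]. For the smallest sample sizes we use the quadrature calculations behind the moment bounds of [15], [11], [16].

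## II. Notation

For a pattern of length $n$, let $\varphi_a$ be the number of symbols appearing $a$ times. We call $\varphi=(\varphi_1,\varphi_2,\ldots)$ the *profile*, and let $D$ be the largest multiplicity. For example, 123232 has $\varphi=(1,1,1)$ and $D=3$.

As in [1], a distribution consists of atoms $p_1\ge p_2\ge\cdots$ and a *continuous part* $q=1-\sum p_i$, whose draws never repeat. A *PML distribution* $\widehat P$ maximizes the pattern's probability over all such distributions. For $n\ge2$ it exists and has finitely many atoms [2]. Their number is its *support size* $\widehat k$. Our results hold for every choice of maximizer.

A *$J$-level source* is a sequence of distributions with support size $k\to\infty$, in which $k_j$ symbols have probability $\tau_j/k$, for $1\le j\le J$. Here $J$ is fixed, $k_j/k\to\alpha_j>0$, and $\tau_j\to t_j$, where the $t_j$ are distinct and positive. Uniform distributions have $J=1$.

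We draw $n$ independent samples, where $n\to\infty$ and $\lambda\stackrel{\rm def}{=}n/k=O(1)$.

The *shape* of a distribution is the probability measure $q\delta_0+\sum_ip_i\delta_{kp_i}$. The source's shape tends to $\nu=\sum_j\alpha_jt_j\delta_{t_j}$. If the shape of $\widehat P$ also tends weakly to $\nu$, then $\sum_i|\widehat p_i-p_i|\to0$, by Scheffé's lemma applied to $t\mapsto\#\{i:k\widehat p_i>t\}/k$. If moreover the nonzero $k\widehat p_i$ stay away from zero, then $\widehat k/k\to\int t^{-1}d\nu=1$.

## III. Results

*Theorem 1:* For a $J$-level source and $n=O(k)$, we have $\widehat k/k\to1$ in probability if and only if

1) $n/k^{1-1/(2J)}\to\infty$, and
2) $n/k^{1-1/(2J+1)}$ has no limit point in $(0,\infty)$.

In that case also $\sum_i|\widehat p_i-p_i|\to0$ in probability. ■

PML is given neither $J$ nor a lower bound on the probabilities. For example, it finds the support size of a two-level source from $k^{0.76}$ samples, far fewer than $k/\log k$.

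The main part of the proof concerns nearly linear sample sizes, where it also gives a rate.

*Theorem 2:* For a $J$-level source, let $n=O(k)$ and $n=k^{1-o(1)}$. For every $\epsilon>0$, with probability tending to one, every atom of $\widehat P$ exceeds $k^{-\epsilon}/n$, and

$$|\widehat k-k|\le k^{1/2+\epsilon},\qquad \widehat q\le k^{-1/2+\epsilon},\qquad \sum_i|\widehat p_i-p_i|\le k^{-1/4+\epsilon}.\quad ■$$

Condition 2) of Theorem 1 shows that more data can hurt PML. For uniform sources the failure is explicit.

*Corollary 3:* For a uniform source, let $n^3/(6k^2)\to\theta\in(0,\infty)$. Then $\varphi_3$ is asymptotically Poisson with mean $\theta$, and on the event $\varphi_3>\theta$,

$$\widehat k/k=(\theta/\varphi_3)^2+o_P(1),\qquad \widehat q=1-\theta/\varphi_3+o_P(1).\quad ■$$

| Sample size | $\widehat k/k\to1$? |
|---|---|
| $n=O(\sqrt k)$ | No |
| $\sqrt k\ll n\ll k^{2/3}$ | Yes |
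| $n\asymp k^{2/3}$ | No |
| $k^{2/3}\ll n=O(k)$ | Yes |

TABLE I. PML SUPPORT SIZE FOR A UNIFORM SOURCE

Condition 1) is needed by every pattern-based estimator, even one that knows $J$. This follows from the moment-matching method of [17].

*Proposition 4:* If $n=O(k^{1-1/(2J)})$, then for every $J$-level source there is another, of support size $(1+\gamma+o(1))k$ for some $\gamma>0$, whose pattern distribution is eventually within total variation $1/2$ of the first. ■

## IV. Proofs

Let $\mathrm{Poi}_a(x)=e^{-x}x^a/a!$ and $\lambda_j=\lambda\tau_j$, and define

$$\Pi(x)=\prod_j(x-\lambda_j),\qquad f_a^*=\sum_jk_j\mathrm{Poi}_a(\lambda_j).$$

The number of symbols appearing at least $a$ times has mean $O(f^*_a)$. It is a sum of negatively correlated indicators, so its variance is at most its mean. For $a\le n^{1/4}$ we also have $E\varphi_a=f_a^*(1+O(a^2/n))$, hence

$$E(\varphi_a-f_a^*)^2=O(f_a^*).\tag{1}$$

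### A. Optimality conditions

A *configuration* $\Lambda$ consists of a continuous mass $x_0\ge0$ and finitely many atoms $x_1,x_2,\ldots>0$. Its total mass is $|\Lambda|$. We write $\Lambda-i$ for deleting an atom, $\Lambda+x$ for adding one, and $e_a$ for the $a$th unit vector. Let $Z_\Lambda(\varphi)$ be the coefficient of $\prod_a z_a^{\varphi_a}$ in

$$e^{x_0z_1}\prod_{i\ge1}\Big(1+\sum_{a\ge1}z_a\frac{x_i^a}{a!}\Big).$$

An *assignment* sends the pattern's symbols to distinct atoms, except that any number of singletons may go to $x_0$. A symbol of multiplicity $a$ sent to $x_i$ contributes a factor $x_i^a$ to the assignment's weight. The total weight is $Z_\Lambda(\varphi)$ times a factor depending only on $\varphi$. When $|\Lambda|=1$ it is the pattern probability.

For $Z_\Lambda(\varphi)>0$ define

$$\pi_i(\Lambda,\varphi)=\frac{Z_{\Lambda-i}(\varphi)}{Z_\Lambda(\varphi)},\qquad w_a(\Lambda,\varphi)=\frac{Z_\Lambda(\varphi-e_a)}{Z_\Lambda(\varphi)},$$

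$$B_a(\Lambda,\varphi)=x_0\mathbf 1_{a=1}+\sum_{i\ge1}\pi_i(\Lambda,\varphi)\frac{x_i^a}{a!}.$$

Thus $\pi_i$ is the probability that a weighted random assignment leaves atom $i$ unused. Differentiating the generating function in $z_a$ gives

$$\varphi_aZ_\Lambda(\varphi)=B_a(\Lambda,\varphi-e_a)\,Z_\Lambda(\varphi-e_a).\tag{2}$$

*Lemma 5:* Whenever the quantities are defined:

(i) The differences $\delta_{ia}=\pi_i(\Lambda,\varphi-e_a)-\pi_i(\Lambda,\varphi)$ are nonnegative, and $\sum_i\delta_{ia}\le1$.

(ii) The differences $\pi_j(\Lambda,\varphi)-\pi_j(\Lambda-i,\varphi)$, for $j\ne i$, are nonnegative and sum to at most $1-\pi_i(\Lambda,\varphi)$.

*Proof:* Replace the continuous mass by a private atom of size $x_0$ for each singleton, so that assignments become matchings. Let $s$ be a symbol of multiplicity $a$. Take one assignment of all symbols that avoids atom $i$, and one assignment of all symbols but $s$.

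Their union contains a maximal alternating path starting at $s$. The first assignment uses every atom on this path, so the path avoids $i$. Exchange the two assignments off the path. This map is injective, preserves the product of the weights, and makes the second assignment avoid $i$. Hence $\delta_{ia}\ge0$, for private atoms as well. The sum over all atoms is one, since one fewer atom is used.

For (ii), condition on the symbol, if any, sent to atom $i$, and apply (i) to $\Lambda-i$. ■

From now on $\Lambda=n\widehat P$ for a profile with $D\ge2$ and $\varphi_1,\ldots,\varphi_D\ge1$, and $\xi$ is its largest atom. We omit the arguments $(\Lambda,\varphi)$, and a superscript $(i)$ refers to $(\Lambda-i,\varphi)$. Put

$$\rho_a=1-w_a,\qquad f_a=x_0\mathbf 1_{a=1}+\sum_{i\ge1}\mathrm{Poi}_a(x_i),\qquad c_i=\sum_{a\le D}w_a\delta_{ia}\frac{x_i^a}{a!},$$

$$W(x)=1+\sum_{a\ge1}w_a\frac{x^a}{a!},\qquad r(x)=1-e^{-x}W(x)=\sum_{a\ge1}\rho_a\mathrm{Poi}_a(x).$$

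Note that $\rho_a=1$ for $a>D$, and that $W(x)=Z_{\Lambda+x}/Z_\Lambda$.

By homogeneity, $\Lambda$ maximizes $Z_\Lambda/|\Lambda|^n$, and hence also $e^{-|\Lambda|}Z_\Lambda$. Adding an atom, deleting an atom, and varying $x_0$ give

$$W(x)\le(1+x/n)^n\le e^x,\qquad \pi_i\le(1-x_i/n)^n\le e^{-x_i},\qquad x_0\rho_1=0.\tag{3}$$

In particular $r\ge0$ on $[0,\infty)$, and $\rho_1\ge0$. Moving atom $i$ shows that $r^{(i)}$, when defined, attains its minimum over $[0,\infty)$ at $x_i$, and that this minimum is at most zero. Stationarity gives $x_i=x_i\,\partial\log Z_\Lambda/\partial x_i$. Since $Z_\Lambda$ has degree at most $D$ in $x_i$, we get $\xi\le D$.

Conditioning on the symbol sent to atom $i$ gives $1=\pi_i+\sum_aw_a(\pi_i+\delta_{ia})x_i^a/a!$. With (3) and Lemma 5 this yields

$$\pi_iW(x_i)=1-c_i,\quad r(x_i)\le c_i,\quad 0\le e^{-x_i}-\pi_i\le c_i,\quad \sum_ic_i\le e^\xi-1.\tag{4}$$

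Call $(\Lambda^\circ,\varphi^\circ)$ a *neighbor* if it results from $(\Lambda,\varphi)$ by deleting at most two atoms and at most one symbol. By (4) and Lemma 5,

$$\sum_{j\in\Lambda^\circ}\big|\pi_j(\Lambda^\circ,\varphi^\circ-e_a)-e^{-x_j}\big|\le e^\xi+3.\tag{5}$$

Hence (2) gives

$$\varphi_a^\circ Z_{\Lambda^\circ}(\varphi^\circ)=\big(f_a+O(e^\xi\xi^a/a!)\big)\,Z_{\Lambda^\circ}(\varphi^\circ-e_a).\tag{6}$$

This also holds when the last factor vanishes, since then both sides do.

Finally, $\sum_a\rho_af_a=\sum_ir(x_i)\le\sum_i c_i$, while $\sum_a\rho_af_a^*=\sum_jk_jr(\lambda_j)\ge0$. Subtracting, and using $\varphi_a\rho_a/w_a=\varphi_a/w_a-\varphi_a$, we obtain

$$\sum_{a\le D}\frac{\varphi_a\rho_a^2}{w_a}\le\sum_ic_i+\sum_{a>D}f_a^*+\sum_{a\le D}|\rho_a|\Big(\Big|\frac{\varphi_a}{w_a}-f_a\Big|+|\varphi_a-f_a^*|\Big).\tag{7}$$

### B. Nearly linear sample sizes

In this part $\lambda=k^{-o(1)}$. Write $X\preceq Y$ for $|X|\le k^{o(1)}Y$. Call $X$ *negligible* if $X=O(k^{-c})$ for a constant $c>0$. These bounds are uniform over the profiles, maximizers, and indices considered.

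Define $H>\lambda$ by $(H/\lambda)^H=k$, and let $\eta=\lambda/H$. Then $H\to\infty$, $\eta=O(1/H)$, and $H=o(\log k)$. So $e^{O(H)}$ and $\eta^{-O(1)}$ are $k^{o(1)}$, and

$$f_a^*=k^{1+o(1)}\eta^a\qquad(a\le2H).$$

For a constant $C$, call a profile *typical* if

- $f_D^*\ge1/C$ and $f^*_{D+1}\le C$,
- $|\varphi_a-f_a^*|\le C\sqrt{f_a^*}$ for $a\in\{D-1,D\}$, and
- $\sum_{a\le D}(\varphi_a-f_a^*)^2/f_a^*\le CH$.

Since $f^*_{a+1}/f^*_a\to0$ for $a\ge H/2$, with probability tending to one $D$ is within one of the last index with $f_a^*\ge1$. Markov's inequality and (1) then show that the profile is typical with probability $1-O(1/C)-o(1)$.

Fix $C$ and a typical profile. Then $D\sim H$. From $f^*_{a-1}/f^*_a\ge a/\max_j\lambda_j$ we get $f^*_{D-l}\ge(c/\eta)^lf_D^*$ for a constant $c>0$. Consequently

$$\varphi_a\asymp f_a^*\quad(a\le D),\qquad \varphi_{D-l}/f^*_{D-l}=1+o(\eta^{l/5})\quad(1\le l<D).\tag{8}$$

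Let $I_j$ be the interval centered at $\lambda_j$ whose radius is a small constant times $\lambda$. Choose the constant so that these intervals are disjoint and avoid zero. Atoms in these intervals are *regular*, and the others are *stray*.

*Lemma 6:* For $a\le D$ we have $\rho_a\preceq1/\sqrt{f_a^*}$, $\;1/w_a\preceq1$, and $f_a-f^*_a\preceq\sqrt{f_a^*}$. Moreover

$$x_0+\sum_{\rm stray}x_i\preceq\sqrt k,\qquad\sum_{x_i\in I_j}(x_i-\lambda_j)^2\preceq\sqrt k,\tag{9}$$

and for every twice continuously differentiable $\chi$,

$$\sum_{x_i\in I_j}\chi(x_i)-k_j\chi(\lambda_j)\preceq\sqrt k\,\|\chi\|_{C^2(I_j)}.\tag{10}$$

*Proof:* We have $e^\xi\preceq1$, and (3) at $x=a$ gives $w_a\le e^a\preceq1$. By (4), (6), and (7),

$$\sum_{a\le D}f_a^*\rho_a^2\preceq\sum_{a\le D}\varphi_a\rho_a^2/w_a\preceq1+\sum_{a\le D}|\rho_a|\sqrt{f_a^*}.$$

By Cauchy–Schwarz all these sums are $\preceq1$. This gives the first two bounds, and (6) gives the third.

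Thus for a polynomial $g=\sum_{a\ge1}g_ax^a$ of bounded degree with coefficients $\preceq1$,

$$x_0g_1+\sum_ie^{-x_i}g(x_i)-\sum_jk_je^{-\lambda_j}g(\lambda_j)=\sum_aa!\,g_a(f_a-f_a^*)\preceq\sqrt k.$$

Taking $g=x\Pi^2$ gives (9). Next prescribe the values and derivatives of $e^{-x}g$ at the $\lambda_j$ by Hermite interpolation. Together with (9), this gives (10) for $\chi=1$ and $\chi=x-\lambda_j$. Taylor's formula gives the general case. ■

By (4) and (10), $\sum_i\pi_i\to\infty$. So some assignment leaves two atoms unused, and every neighbor has $Z>0$.

For $a\le D$ we have $\|\mathrm{Poi}_a\|_{C^2(I_j)}\preceq f_a^*/k$. By (5) and (10), the regular atoms therefore contribute $f_a^*(1+O(k^{-1/3}))$ to each $B_a(\Lambda^\circ,\varphi^\circ-e_a)$. Since $k^{-1/3}=o(\eta^{D/5})$, equations (2) and (8) show that for every neighbor

$$w_D(\Lambda^\circ,\varphi^\circ)=O(1),\qquad w_{D-l}(\Lambda^\circ,\varphi^\circ)\le1+\eta^{l/5}\quad(1\le l<D).\tag{11}$$

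By Lemma 5, deleting atom $i$ changes $B_a(\Lambda,\varphi-e_a)$ by at most $(x_i^a+(1-\pi_i)\xi^a)/a!$. Since $1-\pi_i\le W(x_i)-1\preceq x_i$, we get

$$w_a^{(i)}-w_a\preceq1/f_a^*,\qquad w_1^{(i)}-w_1\preceq x_i/k.\tag{12}$$

*Lemma 7:* For large $k$, $\xi\le\eta^{1/20}D$.

*Proof:* Suppose that $u=\xi/D>\eta^{1/20}$ along a subsequence, and let $x_i=\xi$. Then $\sum_{l\ge1}(10\eta^{1/5}/u)^l=o(u)$. Dividing $W^{(i)}(\xi)\ge e^\xi$ by $\xi^D/D!$ and using (11),

$$w_D^{(i)}-1+o(u)\ge\sum_{l\ge1}\frac{\xi^lD!}{(D+l)!}.$$

Hence $w_D^{(i)}\ge1+u/3$. The left side is bounded, so also $u\le1-2b$ for a constant $b>0$.

We transfer this bound to $w_D$. For every neighbor and $a\le(1-b)D$, equation (6) and Lemma 6 show that $w_a(\Lambda^\circ,\varphi^\circ)-1$ is negligible, hence $o(u)$. The remaining coefficients are bounded. By Chebyshev's inequality, a Poisson variable of mean at most $\xi$ exceeds $(1-b)D$ with probability $O(u/D)$. So the polynomial $W$ of every neighbor is $e^x(1+o(u))$ on $[0,\xi]$.

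In any system, $1/\pi_j$ is the value at $x_j$ of the polynomial $W$ obtained after deleting atom $j$. Hence (2) gives

$$\varphi_D/w_D=(1+o(u))f_D,\qquad\varphi_D/w_D^{(i)}=(1+o(u))\big(f_D-\mathrm{Poi}_D(\xi)\big).$$

The second quantity is bounded away from zero, and $\mathrm{Poi}_D(\xi)=o(u)$. Therefore $w_D\ge1+u/4$ and $f_D=O(f_D^*)$.

Next we bound $w_a$ from below for $a=D-l<D$. In the identity $\varphi_a=w_aB_a(\Lambda,\varphi-e_a)$, the regular atoms contribute $w_af_a^*(1+O(k^{-1/3}))$. A stray atom $j$ contributes $\pi_jw_a^{(j)}x_j^a/a!=O(\mathrm{Poi}_a(x_j))$.

- Stray atoms above $\eta^{0.6}D$ contribute $O(\eta^{-0.6l}f_D)$ in total.
- By (9), the other stray atoms and $x_0$ contribute $\preceq\sqrt k\,\eta^{0.6a}\preceq k^{-0.1}\eta^{0.4l}f_a^*$.

Both are $o(\eta^{l/5}f^*_a)$, so $w_{D-l}\ge1-\eta^{l/5}$. Now $W(\xi/10)\le e^{\xi/10}$ gives

$$w_D-1-o(u)\le\sum_{l\ge1}(u/10)^l\le u/9,$$

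a contradiction. ■

Thus $\xi^a/a!\preceq\eta^{a/20}$, and (6) gives

$$\varphi_a/w_a-f_a\preceq k^{-1/20}\sqrt{f_a^*}\qquad(a\le D).\tag{13}$$

Also, $\sum_{\rm stray}c_i$ is negligible. Indeed, the terms with $a>H/4$ total $\preceq k^{-1/80}$ by Lemma 5. The others total $\preceq k^{-1/4}$, by (9), (12), and the identity $w_a\delta_{ia}=\pi_i(w_a^{(i)}-w_a)$.

Below, a bar marks the quantities belonging to a second typical profile and its PML configuration.

*Lemma 8:* There is a function $r_0$, equal to a constant $b_j\preceq1/k$ on each $I_j$ and to zero elsewhere, such that $\sum_i|r-r_0|(x_i)$ is negligible and, up to a negligible error,

$$\sum_{a\ge1}\rho_a(\bar f_a-f_a)=\bar x_0\rho_1+\sum_i|r-r_0|(\bar x_i).\tag{14}$$

*Proof:* By (12), on $I_j$ both $r-r^{(i)}$ and its derivative are bounded by some $L\preceq1/k$. Since $x_i$ minimizes $r^{(i)}$, we have $r(x_i)\le r(y)+L|y-x_i|$ and $r(x_i)\le L$ whenever $x_i,y\in I_j$. Put

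$$b_j=\min_{y\in I_j}\big(r(y)+L|y-\lambda_j|\big).$$

Then $0\le b_j\preceq1/k$. Also $r(y)\ge b_j-L|y-\lambda_j|$ throughout $I_j$, and $r(x_i)\le b_j+L|x_i-\lambda_j|$ at its atoms.

For either configuration, Lemma 6 shows that $\sum_{x_i\in I_j}|x_i-\lambda_j|\preceq k^{3/4}$, and that the number of atoms in $I_j$ is within $k^{1/2+o(1)}$ of $k_j$. Outside the intervals, $r\ge0$, and $\sum_{\rm stray}r(x_i)\le\sum_{\rm stray}c_i$ is negligible. The left side of (14) equals $\bar x_0\rho_1+\sum r(\bar x_i)-\sum r(x_i)$, so both claims follow. ■

The profile controls only $f_1,\ldots,f_D$, so we need a polynomial that can replace $r$.

*Lemma 9:* On a disc $|x|\le R$ with $R\ge2\eta^{1/20}D$, we can write $e^xr(x)=Q(x)S(x)$. Here $S$ is analytic with $S\preceq1$ and $1/S\preceq1$, and

$$Q(x)=\sum_{a=1}^{D+1}q_ax^a,\qquad q_a\preceq k^{-1/2}(\sqrt\eta D)^{-a}.$$

*Proof:* The regular atoms are $O(1)$, so by Lemma 5 their $c_i$ sum to $O(1)$. Hence $\sum_ic_i=O(1)$. Now (7), (11), and (13) give $\sum_{a\le D}f_a^*\rho_a^2=O(H)$. It follows that $|\rho_{D-l}|\le\eta^{l/5}$ for $l\ge2$. Thus for $|x|\asymp\eta^{1/20}D$,

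$$\frac{D!}{x^D}\,e^xr(x)=\frac1x\Big(D\rho_{D-1}+\rho_Dx+\frac{x^2}{D+1}\Big)+O(\eta^{1/10}).$$

Choose $R\in\{2,16,128\}\cdot\eta^{1/20}D$ so that neither root of the quadratic has modulus in $(R/4,2R)$. On $R/2\le|x|\le R$, the first term has modulus at least $|x|/(4D+4)$ and dominates the error. By Rouché's theorem, $e^xr$ has at most $D+1$ zeros in the disc, all in $|x|<R/2$.

Let $Q$ have exactly these zeros, normalized so that $S(0)=1$. Then $|S|$ varies by a factor $O(3^D)\preceq1$ on $|x|=R$. Since $S$ has no zeros, the same holds in the disc.

Finally, $\rho_a\preceq k^{-1/2}\eta^{-a/2}$ for all $a\ge1$. So $Q\preceq k^{-1/2}$ on $|x|=\sqrt\eta D$, and Cauchy's estimate bounds $q_a$. ■

Fix $\epsilon\in(0,1/2)$. Call a typical profile *bad* if one of its PML configurations has an atom of size at most $k^{-\epsilon}$. For a bad profile we work with such a configuration.

*Lemma 10:* Let $T_k=k^{1/2-o(1)}$. If $\varphi$ and $\bar\varphi=\varphi+T(e_2-2e_1)$ are both bad and $|T|\ge T_k$, then $(f_a-\varphi_a)/\sqrt k$ is negligible for each fixed $a$.

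*Proof:* We first show that $\sqrt k\rho_1$ and $\sqrt k\rho_2$ are negligible. Let $x_i\le k^{-\epsilon}$ and $g=r^{(i)}$. On $[0,x_i]$ we have $g'''\preceq k^{-1/2}$. Also $g'(x_i)=0$ and $g''(x_i)\ge0$. For some $y\in(0,x_i)$,

$$-x_ig''(y)=g'(0)=\rho_1^{(i)}\ge-k^{-1+o(1)}x_i,$$

by (12) and $\rho_1\ge0$. Hence $g''\preceq k^{-1/2-\epsilon}$ on $[0,x_i]$, and the same bound holds for $g'(0)$. Since $g''(0)=\rho_2^{(i)}-2\rho^{(i)}_1$, the claim follows from (12). It also holds for $\bar\rho_1$ and $\bar\rho_2$.

Now add (14) to its counterpart with the two profiles exchanged. They have the same $D$, and $T\preceq\sqrt k$. By (13) and the claim, up to a negligible error the left sides add to

$$\sum_{a\le D}(\bar w_a-w_a)(\bar f_a-f_a)=-\sum_{a\le D}\frac{\varphi_a(\bar w_a-w_a)^2}{w_a\bar w_a}.$$

The right sides of (14) are nonnegative. So both this sum of squares and $\sum_i|r-r_0|(\bar x_i)$ are negligible. By (13) again,

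$$\big(\bar f_a-f_a-(\bar\varphi_a-\varphi_a)\big)/\sqrt{f_a^*}\quad\text{is negligible for }a\le D.\tag{15}$$

We prove by induction that $\sqrt kq_b$ is negligible for each fixed $b$. For $b\le2$ this follows from the claim and Lemma 9. Let $b\ge3$, and put $Q_0=\sum_{a<b}q_ax^a$ and

$$\chi(x)=e^{-x}x^{2-b}\big(Q(x)-Q_0(x)\big)=\sum_{a=2}^D\chi_a\mathrm{Poi}_a(x).$$

Here $\chi_2=2q_b$, and $\chi_a=a!\,q_{a+b-2}\preceq1/\sqrt{f^*_a}$. By (15), up to a negligible error,

$$\sum_i\chi(\bar x_i)-\sum_i\chi(x_i)=2Tq_b.$$

We show that the left side is negligible, using $\chi=x^{2-b}r/S-e^{-x}x^{2-b}Q_0$.

On $I_j$, replacing $r$ by $b_j$ changes either sum negligibly. The resulting function has $C^2$ norm a negligible multiple of $k^{-1/2}$. By (10), its sums over the two configurations differ negligibly.

For stray atoms, choose $\gamma=k^{-c}$ that bounds $\sqrt k|q_a|$ for $a<b$, and bounds the sums of $r$ over the stray atoms of both configurations. Let $y=\gamma^{1/(b-1)}$. By (9), stray atoms above $y$ contribute $\preceq\gamma y^{2-b}=y$. Below $y$ we have $\chi(x)\preceq k^{-1/2}x^2$, so those atoms also contribute $\preceq y$.

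Thus $Tq_b$ is negligible, which completes the induction. Since $e^xr=QS$, each fixed $\sqrt k\rho_a$ is negligible, and (13) finishes the proof. ■

*Proof of Theorem 2:* By Lemma 6, a typical profile satisfies the bounds on $\widehat q$ and on the $\ell_1$ distance, and has $k+O(k^{1/2+o(1)})$ regular atoms. If it is not bad, it has $\preceq k^{1/2+\epsilon}$ stray atoms. Since $\epsilon$ and $C$ are arbitrary, it suffices to show that bad profiles have probability $o(1)$.

Let $n_a$ count the level-one symbols appearing $a$ times. Condition on which level-one symbols appear at most twice, and on the multiplicities of all other symbols. The profile then moves on a line of direction $e_2-2e_1$, indexed by $n_2$. Consecutive conditional probabilities have ratio

$$\frac{n_1(n_1-1)}{2(n_0+1)(n_2+1)}.$$

With probability $1-o(1)$, $n_a=k_1\mathrm{Poi}_a(\lambda_1)+O(\sqrt k\log k)$ for $a\le2$. From such a point, the ratio stays $1+O(k^{-1/2+o(1)})$ for $\sqrt k$ steps. So each such point has conditional probability at most some deterministic $\omega=k^{-1/2+o(1)}$. Take $T_k=1/(\omega\log k)$.

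Fix $N$, and choose $N$ exponents $b\ge2$ spaced $2J+1$ apart. Write $x^b\Pi^2=\sum_ag_{ba}x^a$, and let $X_b=\sum_aa!\,g_{ba}\varphi_a$. Note that

$$\sum_aa!\,g_{ba}f_a=\sum_ie^{-x_i}x_i^b\Pi(x_i)^2\ge0.$$

Let $\mathcal F$ be the event that $X_b\ge-k^{1/2-c}$ for all $N$ exponents. For small enough $c>0$, Lemma 10 shows that on each line the bad profiles outside $\mathcal F$ lie within $T_k$ steps of one another. Their total probability is therefore $O(\omega T_k)+o(1)=o(1)$.

It remains to bound the probability of $\mathcal F$. Let the samples arrive as a unit-rate Poisson process, and let $X_b(t)$ be the statistic at time $t$. It is a sum of $k$ independent bounded terms. A symbol with expected count $x$ contributes mean $e^{-x}x^b\Pi(x)^2$.

At $t=n$ these means vanish. The $X_b(n)$ have variances $k^{1-o(1)}$, and they are uncorrelated because they involve disjoint multiplicities. After normalization they are asymptotically independent standard normals.

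For $|t-n|\le\sqrt n\log n$, the increment $X_b(t)-X_b(n)$ has variance $\preceq\sqrt k$. Its mean is $\preceq1$, because the zeros of $\Pi^2$ are double. Apply Bernstein's inequality at integer times, and note that with high probability each unit interval has $O(\log n)$ arrivals. Then all these increments are $\preceq k^{1/4}$ with probability $1-o(1)$.

The $n$th arrival falls in this time range with probability $1-o(1)$. Hence $\mathcal F$ has probability $2^{-N}+o(1)$. Since $N$ is arbitrary, the theorem follows. ■

### C. Smaller sample sizes

In this part $\lambda\le k^{-\delta}$ for a constant $\delta>0$. Let $\sigma_a^2=k\lambda^a$ and $h_j=\int t^jd\nu$, so that $f_a^*\sim\sigma_a^2h_{a-1}/a!$.

Pass to a subsequence on which every $\sigma_a$ converges in $[0,\infty]$, and let $E$ be the last index with nonzero limit. If $\sigma_E\to\sigma<\infty$, call $E$ *critical* and put $\theta=\lim f_E^*$. In that case we also arrange that $(\theta-f_E^*)/\sqrt\lambda$ converges in $[-\infty,\infty]$.

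We use a theorem of Roos [18]. Consider independent vectors, the $i$th equal to $e_a$ with probability $p_{ia}$ and to zero otherwise. Their sum is within total variation $O\big(\sum_a(\sum_ip_{ia}^2/\sum_ip_{ia})\big)$ of independent Poisson variables with the same means. For a Poisson sample size of mean $n$, the profile is therefore within $O(\lambda)$ of independent Poisson variables with means $f_a^*$.

Changing the sample size by $O(\sqrt n)$ changes $\varphi_a$ by $O_P(\sqrt n\lambda^{a-1})=o_P(\sigma_a)$ for $a\ge2$. So the variables $(\varphi_a-f_a^*)/\sigma_a$, for $2\le a\le E$, converge to independent limits $\zeta_a$. These are nondegenerate normals, except that a critical $\varphi_E$ tends to a Poisson variable of mean $\theta$. The variable for $a=1$ is tight by (1).

By Skorokhod's representation, along a further subsequence we may assume that all these variables converge almost surely, and that eventually no multiplicity exceeds $E$.

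Fix an outcome, and pass to further subsequences as needed. Then $D\in\{E-1,E\}$ is eventually constant. Assume $D\ge2$. We have $\sigma_{D+1}=O(1)$ and $\varphi_a\asymp\sigma_a^2$ for $a\le D$. As in Lemma 6, inequality (7) gives

$$\rho_a=O(1/\sigma_a),\qquad w_a\asymp1,\qquad f_a-f_a^*=O(\sigma_a)\qquad(a\le D).\tag{16}$$

Let $G(x)=(1+x/n)^n-W(x)=\sum_{a\ge1}g_ax^a$. By (3), $G\ge0$ on $[0,\infty)$.

*Lemma 11:* We have $\xi\to0$, and $G(x_i)=O\big((\xi+\lambda)x_i^2(x_i+\lambda)^{D-1}\big)$ for every atom.

*Proof:* Suppose $x_i\to x>0$. Put $\alpha=Z_{\Lambda-i}(\varphi)$ and $\beta=Z_{\Lambda-i}(\varphi-e_D)$, and let

$$A(y)=\sum_{a=0}^{D-1}\frac{y^a}{a!},\qquad u(y)=y-\log A(y),\qquad v(y)=\frac{y^D}{D!A(y)}.$$

By (6) and (16), deleting a symbol of multiplicity below $D$ from a neighbor multiplies $Z$ by $1+o(1)$. So, apart from the factor $e^{-|\Lambda-i|}$, the objective $e^{-|\Lambda|}Z_\Lambda$ is asymptotic to $e^{-u(x)}(\alpha+\beta v(x))$. Deleting atom $i$ gives $\alpha$ instead. Optimality therefore forces $\alpha=O(\beta)$.

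Replacing atom $i$ by two atoms of size $y$ gives at least $(1-o(1))e^{-2u(y)}(\alpha+2\beta v(y))$. Now $u$ is increasing, and

$$\frac{dv}{du}=1-\frac{yA'(y)}{D\,A(y)}$$

is strictly decreasing, because $yA'/A$ is the mean of a truncated Poisson variable. Hence $v$ is strictly concave in $u$. Choosing $u(y)=u(x)/2$ gives $2v(y)>v(x)$, which contradicts optimality. So $\xi\to0$.

Let $w_{ab}^{(i)}=Z_{\Lambda-i}(\varphi-e_a-e_b)/Z_{\Lambda-i}(\varphi)$. By (4), $1-c_i=Z_{\Lambda-i}Z_{\Lambda+x_i}/Z_\Lambda^2$, so

$$c_i=W^{(i)}(x_i)^{-2}\sum_{a,b\ge1}\big(w_a^{(i)}w_b^{(i)}-w^{(i)}_{ab}\big)\frac{x_i^{a+b}}{a!\,b!}.$$

For $a\le b$, equation (6) gives

$$w_{ab}^{(i)}=w_a^{(i)}w_b^{(i)}\big(1-\mathbf 1_{a=b}/\varphi_a\big)\big(1+O(\xi^a/\varphi_a)\big).$$

Also $\varphi_1/n$, $f_1/n$, and hence $w_1^{(i)}$ are $1+O(\xi+\lambda)$, and $1/\varphi_a=O(\lambda^{D-a})$. Thus $c_i-x_i^2/n$ satisfies the bound claimed for $G(x_i)$. The lemma follows, since (3) and (4) give

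$$W(x_i)\ge(1-c_i)(1-x_i/n)^{-n}\ge(1+x_i/n)^n(1-c_i)(1+x_i^2/n).\quad ■$$

For a scale $\beta\in\{\lambda,\sqrt\lambda\}$, let $N_\beta=\max_{a\le D+1}|g_a|\beta^a$. We have $g_{D+1}\to1/(D+1)!$, and $0\le g_a\le1/a!$ for $a>D$. So along a subsequence, $G(\beta t)/(tN_\beta)$ converges locally uniformly on $\mathbb C$. The limit is a nonzero polynomial of degree at most $D$ that is nonnegative on $[0,\infty)$. Call it $F$ for $\beta=\lambda$, and $V$ for $\beta=\sqrt\lambda$.

*Lemma 12:* If some atoms satisfy $x_i/\beta\to t\in[0,\infty)$, then the limit polynomial vanishes at least twice at $t$. If $x_i/\beta\to\infty$, then its degree is at most $D-2$.

*Proof:* In the first case, Lemma 11 shows that the rescaled function is $o(x_i/\beta)$ at $x_i/\beta$. For $t>0$ this gives a zero, which is double by nonnegativity. For $t=0$, the rescaled function is nonnegative at zero. So the limit vanishes there with nonpositive slope, and nonnegativity makes the slope zero.

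In the second case $G(x_i)=o(x_i^{D+1})$, so eventually

$$\sum_{a\le D}g_ax_i^a+\tfrac12g_{D+1}x_i^{D+1}\le0.$$

If the limit had degree $D-1$ or $D$, its positive leading coefficient would make the left side positive. ■

Let $M=x_0\delta_0+\sum_ix_ie^{-x_i}\delta_{x_i}$, and define $M^*$ in the same way from the source. For $0\le j<D$, put

$$Y_j=\frac1{\sqrt n}\int\Big(\frac x{\sqrt\lambda}\Big)^jd(M-M^*)=\frac{(j+1)!\,(f_{j+1}-f^*_{j+1})}{\sigma_{j+1}}=O(1).$$

Let $\widehat\nu$ and $\nu^*$ be the images of $M/n$ and $M^*/n$ under $x\mapsto x/\lambda$. Since $\xi\to0$, they differ from the shapes of $\widehat P$ and the source by $o(1)$ in total variation. Moreover

$$\int t^jd(\widehat\nu-\nu^*)=Y_j/\sigma_{j+1}.\tag{17}$$

*Proof of Theorem 1:* We argue along subsequences. Theorem 2 covers $\lambda=k^{-o(1)}$, so assume the setting of this part. Note that $\sigma_a^2=(n/k^{1-1/a})^a$.

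*Case 1: $\sigma_{2J+1}$ is bounded.* There are three possibilities.

(a) $\sigma_{2J}$ is bounded. With positive probability, $D$ is the last index with $\sigma_D\to\infty$, so $D<2J$.

(b) $\sigma_{2J}\to\infty$ and $\sigma_{2J+1}\to0$. Then $D=2J$ almost surely.

(c) $2J+1$ is critical. With positive probability, $D=2J+1$ and $\varphi_D>\theta$.

We work on these events. If $D=1$, then $\widehat P$ is continuous and $\widehat k=0$. Otherwise, define a linear functional on polynomials of degree below $D$ by $\mathcal L(t^{a-1})=\lim a!\varphi_a/\sigma_a^2$. It agrees with integration against $\nu$, except that in (c) its value on $t^{D-1}$ is larger. Since $\nu$ has $J$ positive atoms, $\mathcal L$ is positive on every nonzero polynomial of degree below $D$ that is nonnegative on $[0,\infty)$.

Let $\widetilde\nu$ be a weak limit of $\widehat\nu$. By Lemma 12 and $x_0\rho_1=0$, the polynomial $F$ vanishes on its support. The $(a-1)$st moment of $\widehat\nu$ is $a!\varphi_a/(w_a\sigma_a^2)+o(1)$ for $a\le D$. So $\widetilde\nu$ agrees with $\mathcal L$ up to degree $D-2$, and hence $\deg F\ge D-1$.

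Lemma 12 now gives $\xi=O(\lambda)$, so the top moment also passes to the limit. If $\deg F=D-1$, then $g_D>0$ and $w_D<1$ eventually, giving $0=\int Fd\widetilde\nu\ge\mathcal L(F)>0$. Hence $\deg F=D$. Then $g_D=O(\lambda)$, so $w_D\to1$, and $\widetilde\nu$ represents $\mathcal L$.

Form the product of $(t-z)^2$ over the positive support points $z$ of $\widetilde\nu$, and multiply by $t$ if $\widetilde\nu$ charges zero. This polynomial divides $F$, and positivity of $\mathcal L$ forces its degree to be $D$. Thus $\widetilde\nu$ has $\lfloor D/2\rfloor$ positive support points, and charges zero exactly when $D$ is odd. Since $F$ has no double zero at zero, the ratios $x_i/\lambda$ stay away from zero.

Let $F_1=\prod_z(1-t/z)^2$, over the positive support points. Put $b=0$ for even $D$ and $b=\sum_z2/z$ for odd $D$, and let

$$g(t)=\big(1-(1+bt)F_1(t)\big)/t.$$

This polynomial has degree $D-1$ and a negative leading coefficient, and $g(0)=0$ for odd $D$. For $t>0$ it satisfies $g(t)\le1/t$, with equality exactly at the points $z$. Hence $\widehat k/k\to\int g\,d\widetilde\nu=\mathcal L(g)$.

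In (a), $\mathcal L(g)=\int g\,d\nu<1$. In (c), $\mathcal L(g)<\int g\,d\nu\le1$. So consistency fails in both cases. In (b), $\widetilde\nu$ and $\nu$ have $J$ atoms each and share $2J$ moments. They therefore coincide, and consistency holds.

*Case 2: $\sigma_{2J+1}\to\infty$.* By (17), the moments of $\widehat\nu$ up to order $2J$ tend to those of $\nu$. In particular $\int\prod_j(t-t_j)^2d\widehat\nu\to0$, and hence $\widehat\nu\to\nu$. It remains to show that the outcomes with atoms $x_i/\lambda\to0$ along some subsequence have probability zero.

On such a subsequence, $F$ has double zeros at $0,t_1,\ldots,t_J$. So $d=\deg F\ge2J+2$, and $N=D-2J\ge2$. For $a\le d$ we have $g_a\lambda^a=O(|g_{d+1}|\lambda^{d+1})$, hence $g_a\lambda^{a/2}=o(N_{\sqrt\lambda})$. Therefore $s^{2J+2}$ divides $V(s)$.

Consider the image of the positive measure $n^{-1/2}\lambda^{-J}\Pi^2M$ under $x\mapsto x/\sqrt\lambda$. Its $j$th moment is $Y_{2J+j}+o(1)$ for $0\le j<N$. Along a subsequence it converges weakly to a measure $m$, and

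$$Y_{2J+j}\to y_j=\int s^jdm+b\,\mathbf 1_{j=N-1},$$

where $b\ge0$ accounts for mass escaping to infinity. Put $\iota=\mathbf 1_{b>0}$.

By Lemma 12, $m$ has finitely many positive support points $s_1,\ldots,s_\ell$. Also $V$ is divisible by $s^{2J+2}\prod_l(s-s_l)^2$, and $\deg V\le D-2\iota$.

Since $a!g_a=\rho_a+O(1/n)$, the limits $v_{a-1}=\lim\sigma_ag_a$ are finite for $a\le D+1$. The polynomial $\sum_jv_js^j$ is a multiple of $V$, possibly zero. Given $D$, its coefficient $v_D$ is nonrandom. So, given the $s_l$, this polynomial has $N-2-2\ell-\iota\ge0$ free coefficients. The measure $m$ and the number $b$ use $1+2\ell+\iota$ parameters. The total is $N-1$.

By (6), $\varphi_a=(1-\rho_a)f_a+o(1)$. For noncritical $a$ with $2J<a\le D$, this gives

$$\zeta_a=y_{a-1-2J}/a!-h_{a-1}v_{a-1}.\tag{18}$$

If $D$ is not critical, then $N$ independent normals lie in one of finitely many polynomial images of $\mathbb R^{N-1}$. This has probability zero.

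If $D$ is critical, then $v_D=0$, there are $N-1$ normals in (18), and the integer $\varphi_D\ge1$ satisfies

$$\varphi_D=(1-D!\,v_{D-1}/\sigma)(\theta+\sigma y_{N-1}/D!).\tag{19}$$

For each value of $\varphi_D$, we remove one parameter as follows.

- If $\iota=1$, then $b$ does not occur in (18).
- If $\iota=0$ and there is a free coefficient, then $v_{D-1}$ may be taken as one of them, and (19) determines it.
- If $\iota=0$, there is no free coefficient, and $\ell\ge1$, then all $v_j$ vanish, and (19) determines the mass at $s_1$.

Each case leaves a smooth image of $N-2$ parameters, which again has probability zero. The only remaining case is $N=2$ and $\ell=\iota=0$, where (19) reads $\varphi_D=\theta$.

In this case $D=2J+2$, and $F$ is a multiple of $t^2\prod_j(t-t_j)^2$. Hence $\xi=O(\lambda)$ and $g_a=O(\lambda^{D+1-a})$. So $f_a=\varphi_a+O(\lambda)$ for $a\in\{D-1,D\}$. The differences in (17) are then $O(\lambda)$ for $j<2J$, and equal

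$$\sqrt\lambda\,\big((D-1)!\,\zeta_{D-1}/\sigma+o(1)\big)\qquad\text{and}\qquad D!\,(\theta-f_D^*)/\sigma_D^2+O(\lambda)$$

for $j=2J$ and $j=2J+1$, respectively.

All ratios $x_i/\lambda$ approach the set $\{0,t_1,\ldots,t_J\}$. Near $t_j$, the function $G(\lambda t)/(tN_\lambda)$ is nonnegative and uniformly strongly convex, with a minimizer $\widehat\tau_j\to t_j$. By Lemma 11 it is $O(\lambda)$ at the ratios $x_i/\lambda$. So those near $t_j$ lie within $O(\sqrt\lambda)$ of $\widehat\tau_j$. Integrating $\prod_j(t-\tau_j)^2$ in (17) shows that $\widehat\nu$ has mass $O(\sqrt\lambda)$ near zero.

Therefore $t\prod_j(t-\tau_j)(t-\widehat\tau_j)$ has integral $o(\sqrt\lambda)$ under $\widehat\nu$, and integral zero under $\nu^*$. Expanding it in (17) yields

$$2\sigma\,\zeta_{D-1}\sum_jt_j=D\lim\,(\theta-f_D^*)/\sqrt\lambda.$$

The right side is nonrandom and $\zeta_{D-1}$ is normal, so this too has probability zero. ■

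*Proof of Corollary 3:* This is Case 1(c) with $J=1$ and $D=3$. The measure $\widetilde\nu$ has moments $1,1,\varphi_3/\theta$. So it puts mass $\theta/\varphi_3$ at $\varphi_3/\theta$, and the rest at zero. Since the ratios $x_i/\lambda$ stay away from zero, the mass at zero is the limit of $\widehat q$. ■

*Proof of Proposition 4:* The map from $(k_j/k,\tau_j)_j$ to the moments $\sum_j(k_j/k)\tau_j^a$, for $0\le a<2J$, has a nonsingular confluent Vandermonde Jacobian. For small $\gamma$, an $O(\gamma)$ perturbation therefore raises the zeroth moment to $1+\gamma$ and keeps the others fixed. Round the new $k_j$, and rescale the levels by $1+O(1/k)$ to obtain a distribution.

The power sums $\sum_i(2np_i)^a$ of the two sources differ by $O(\gamma)+o(1)$ for $a=2J$. Over all other $a\ge1$, they differ by $O(\lambda)$ in total. Expanding the exponentials, the expected profiles for a Poisson sample of mean size $2n$ differ by $O(\gamma)+o(1)$ in $\ell_1$.

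By Roos's theorem, the two profile distributions are within $O(\gamma)+o(1)$ in total variation. Given the profile, the pattern is uniform under both sources. The sample has at least $n$ elements with probability $1-o(1)$. Taking $\gamma$ small completes the proof. ■
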